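\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathrm{one}}

\begin{document}
\title{Charging and discharging price competition in balancing markets with energy storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balancing markets often buy upward and downward service separately, although a storage can only deliver energy that it has absorbed. Taylor, Mathieu, Callaway, and Poolla modeled pay-as-bid competition among storages that name one price for both directions. We ask what happens in their model when each storage names two prices, possibly negative, and each direction has its own merit order.

For two identical storages and any horizon, leakage, and imbalance distribution satisfying a nondegeneracy condition, we find the equilibrium and prove that it is unique. A firm's two bids move in opposite directions, and the operator pays strictly more for the same service. We then consider $N\geq2$ lossless storages facing i.i.d., zero-mean, finite-variance imbalances over an infinite horizon. As the capacities grow, a single price is competed down to zero. With two prices, the mean price in any equilibrium is asymptotically at least $1/(4(N-1))$ times the price of generator reserves. For identical storages and Laplace imbalances, we construct an equilibrium in which this fraction tends to $1/N$.
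\end{abstract}

\section{Introduction}\label{intro}
Energy storage supplies a growing share of the fast balancing that power systems need. The markets in which it does so often distinguish between the two directions of imbalance. California and Texas treat upward and downward regulation as different products, and European rules call for procuring upward and downward balancing capacity separately \cite{ebgl}. For a storage, however, the two directions are linked:
\begin{itemize}
\item being dispatched to charge gives it energy to sell later, and
\item being dispatched to discharge gives it empty capacity to sell later.
\end{itemize}
Winning in one direction also deprives competitors of what they need to serve the other.

Taylor, Mathieu, Callaway, and Poolla \cite{tmcp} introduced a game that captures this dynamic coupling, building on Bertrand-Edgeworth competition as treated in \cite{abo}. Each storage bids a price that is held over a sequence of random imbalances, and is dispatched in merit order subject to its state of charge. They solve the duopoly and observe numerically that longer horizons tend to lower prices. In their game one price covers both directions. We ask whether this matters: \textit{does competition among storages survive when charging and discharging are priced separately?}

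One might expect no difference when imbalances are symmetric, since over a long horizon a lossless storage charges as much as it discharges and is paid the average of its two prices. But the prices also determine two merit orders. A firm that is cheap to charge and expensive to discharge ends up holding the stored energy, and a firm that does the reverse ends up holding the empty capacity. Each must then be called at its high price, however large the other is.

In Section~\ref{duo}, we solve the two-price game between two identical storages under a nondegeneracy condition. The horizon, the leakage, and the joint distribution of the imbalances are otherwise arbitrary. The equilibrium is unique and is strictly more expensive than the single-price equilibrium. In Section~\ref{many}, we treat any number of lossless storages with i.i.d., zero-mean, finite-variance imbalances and an infinite horizon. We give a lower bound on equilibrium prices that does not vanish as the capacities grow, and an explicit equilibrium for identical firms and Laplace imbalances. In Section~\ref{analysis}, we show that for two large lossless storages and symmetric imbalances, the second price reverses the effect of the horizon found in \cite{tmcp}. The proofs are in the appendix.

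The idea that an intermediary may corner its input in order to monopolize its output is due to Stahl \cite{stahl} and Yanelle \cite{yanelle}; see also \cite{hbl}. Those models have a single round of buying and selling. Here inventories are bounded and cycle repeatedly, and either side of the market can be cornered. Negatively correlated random prices for complementary goods appear in Shelegia's multiproduct extension \cite{shelegia} of Varian's model of sales \cite{varian}. There the complementarity lies in consumers' preferences, whereas ours comes from the state of charge. Recent studies of strategic storage \cite{abbx,jns} consider arbitrage with competition in quantities, and find that inefficiency disappears as the number of batteries grows. To our knowledge, the two-price storage game has not been analyzed before.

\section{Storage in balancing markets with two prices}\label{model}
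\subsection{Physical modeling}
We use the storage model of \cite{tmcp}. Firm $i=1,\dots,N$ has a fixed capacity $S_i>0$, and its state of charge obeys
\[
S_i^{t+1}=\alpha S_i^t+X_i^t,\qquad 0\leq S_i^{t+1}\leq S_i,\qquad t=0,\dots,T.
\]
Here $X_i^t$ is the firm's share of the random imbalance $B^t$, and $1-\alpha\in[0,1]$ is the leakage, which we take to be common to all firms. The storages are \textit{lossless} if $\alpha=1$. Marginal costs are zero. We call $\E\sum_t|X_i^t|$ the firm's \textit{mileage}, and write $[z]_a^b=\min\{\max\{z,a\},b\}$.

\subsection{Market modeling}
Generator reserves are available without limit at the price $R>0$. Before any imbalance is realized, the firms simultaneously bid a charging price $c_i$ and a discharging price $d_i$, both in $[-R,R]$. Firm $i$ receives $c_i$ per unit absorbed and $d_i$ per unit delivered. A negative $c_i$ is an offer to pay for energy. We will point out which results persist if bids must be nonnegative.

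A positive imbalance fills the storages in increasing order of $c_i$, each up to its headroom $S_i-\alpha S_i^t$. A negative imbalance drains them in increasing order of $d_i$, each up to its energy $\alpha S_i^t$. Generators take the remainder, and no storage is moved against the imbalance. Ties in each order are broken by a uniformly random ranking, drawn once. Firms maximize expected revenue, and equilibrium means Nash equilibrium in mixed strategies. The \textit{single-price game} of \cite{tmcp} has $c_i=d_i\in[0,R]$ and one merit order.

\begin{lemma}\label{pool}
Suppose that a group of firms occupies consecutive positions in both merit orders. Replacing the group by one storage with its total capacity and total initial energy changes neither the group's total allocation nor the allocation of any other firm.
\end{lemma}

In particular, bids affect neither the use of generators nor the total storage mileage, which we denote by $M$. The two market formats buy the same physical service, and we can compare them through the \textit{mean price}
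\[
\rho=\frac1M\sum_i\pi_i,
\]
where $\pi_i$ is firm $i$'s equilibrium profit. We write $\rho^{\one}$ for the mean price in the single-price game.

\section{Two-price competition}
\subsection{Two identical firms}\label{duo}
Let both firms have capacity $S$ and initial state of charge $S^0$. The joint distribution of $B^0,\dots,B^T$ is arbitrary.

\subsubsection{Payoffs}
Set $g=1$ if a given firm is first in the charging order and $g=0$ otherwise, and define $h$ likewise for the discharging order. Let $C(g,h)$ and $D(g,h)$ be the expected total amounts that the firm charges and discharges.

\begin{lemma}\label{affine}
There are constants $b_\pm\geq0$, $a_+\geq k_-\geq0$, and $a_-\geq k_+\geq0$ such that
\begin{equation}
C(g,h)=b_++a_+g+k_+h,\qquad D(g,h)=b_-+k_-g+a_-h.\label{CD}
\end{equation}
If $T\geq1$, $\alpha>0$, $0<S^0<S$, and $(B^0,B^1)$ has full support in $\mathbb{R}^2$, then $b_\pm>0$ and $k_\pm>0$.
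\end{lemma}

We call the market \textit{nondegenerate} if $b_\pm>0$ and $k_\pm>0$, and use (\ref{CD}) to extend $C$ and $D$ to $[0,1]^2$. The cross terms $k_\pm$ carry the dynamic coupling: priority in one direction raises sales in the other. To a firm that bids $(c,d)$, charging and discharging priority are respectively worth
\[
U(c,d)=a_+c+k_-d\qquad\text{and}\qquad V(c,d)=k_+c+a_-d.
\]
In the single-price game, each of two identical firms earns $R$ times the mileage of the firm dispatched second \cite[Theorem~1]{tmcp}. In our notation, this is $\pi^{\one}=R(b_++b_-)$.

\subsubsection{Price equilibrium}
Consider the following linear boundary value problem on $0\leq x\leq1$:
\begin{equation}
c'(x)=-\frac{U(c(x),d(x))}{C(x,1-x)},\quad d'(x)=\frac{V(c(x),d(x))}{D(x,1-x)},\quad c(0)=d(1)=R.\label{bvp}
\end{equation}

\begin{lemma}\label{ode}
In a nondegenerate market, (\ref{bvp}) has a unique solution. The function $c$ is strictly decreasing, $d$ is strictly increasing, and both take values in $(-R,R]$. The quantity
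\[
\pi^*=c(x)C(x,1-x)+d(x)D(x,1-x)
\]
does not depend on $x$.
\end{lemma}

\begin{theorem}\label{main}
In a nondegenerate market with two identical storages, the two-price game has exactly one equilibrium. Each firm draws $x$ uniformly from $[0,1]$ and bids $(c(x),d(x))$. Each earns $\pi^*$, and $\pi^*>\pi^{\one}$.
\end{theorem}

Uniqueness holds among all pairs of mixed strategies, symmetric or not. Since both firms bid on the same decreasing curve, the firm that is first to charge is almost surely last to discharge. The firms thus divide the market without any coordination.

We next quantify the cost. Call the market \textit{symmetric} if $\alpha=1$, $S^0=S/2$, and the sequences $B$ and $-B$ have the same distribution. Exchanging energy and headroom then shows that $C(g,h)=D(h,g)$, so we drop the subscripts $\pm$. We have $M=2(2b+a+k)$. Define
\[
r=\frac{\rho^{\one}}{R}=\frac{4b}{M},\qquad\theta=\frac{2(a-k)}{M}.
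\]

\begin{theorem}\label{sym}
In a symmetric, nondegenerate market with two identical storages, all equilibrium bids are positive, $0\leq\theta\leq S/M$, and
\begin{equation}
\frac{1-\theta(1-r)}{2-r}\;\leq\;\frac{\rho}{R}\;\leq\;\frac{1-\theta}{2-r-\theta}.\label{bounds}
\end{equation}
In particular, $\rho\geq\frac R2\left(1-\frac SM\right)$.
\end{theorem}

If the storages are cycled many times, so that $S/M\to0$, the two bounds meet at
\begin{equation}
\frac{\rho}{R}=\frac{1}{2-\rho^{\one}/R}.\label{law}
\end{equation}
No independence over time is needed for this relation. It shows that a market with a single price near zero has a mean price near $R/2$ once the price is split.

Because the bids in Theorem~\ref{sym} are positive, they remain an equilibrium if negative bids are forbidden. We do not claim uniqueness under that restriction. However, the bid $(0,R)$ then guarantees $R(b+k/2)\geq RM(1-\theta)/8$, so every equilibrium has $\rho\geq\frac R4(1-S/M)$.

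\subsection{Any number of firms}\label{many}
We now allow $N\geq2$ firms with arbitrary capacities, and let $\bar S=\sum_iS_i$. Throughout this section, the storages are lossless and the imbalances are i.i.d.\ with mean zero and variance $\sigma^2\in(0,\infty)$. Let $\beta=\E|B^t|$. The imbalances are \textit{Laplace} if they have density $e^{-|y|/\beta}/(2\beta)$.

\subsubsection{Long-run payoffs}
We take the horizon to be infinite and measure mileage and profit per period. Fix the two merit orders. From any state, a sufficiently long run of negative imbalances empties every storage. The vector of states of charge is therefore regenerative and has a unique stationary distribution. Let $m_i$ be firm $i$'s stationary mileage, which is positive because runs of positive imbalances fill every storage. Half of it is charging, so the firm earns $m_i(c_i+d_i)/2$.

Let $W(y)$ be the generators' mileage when the total storage capacity is $y$, so that $M=\beta-W(\bar S)$. This is the loss rate of a doubly reflected random walk. The following facts are standard (cf.\ \cite{ap}), and we include a short proof.

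\begin{lemma}\label{loss}
We have $yW(y)\leq\sigma^2$, and $yW(y)\to\sigma^2$ as $y\to\infty$. For Laplace imbalances, $W(y)=2\beta^2/(y+2\beta)$ and $M=\bar SW(\bar S)/(2\beta)$.
\end{lemma}

Call a firm \textit{undercut} if some single rival is ahead of it in both orders. The next lemma says that a firm that is not undercut obtains essentially its proportional share of the mileage or more, no matter how many rivals precede it in each order.

\begin{lemma}\label{share}
There is a function $\varepsilon(y)\to0$ as $y\to\infty$, depending only on the imbalance distribution, such that every firm $i$ that is not undercut has
\[
m_i\geq\frac{S_i}{\bar S}M-\varepsilon(\bar S).
\]
For Laplace imbalances this holds with $\varepsilon=0$. More precisely, if $J$ is the set of firms behind $i$ in both orders, then in the Laplace case
\begin{equation}
m_i=\frac{S_i}{2\beta}\Big(W(\bar S)+\sum_{j\in J}m_j\Big).\label{exact}
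\end{equation}
\end{lemma}

\subsubsection{Price equilibrium}
With one price, two large storages suffice to make the market competitive.

\begin{lemma}\label{single}
In the long-run single-price game, $\rho^{\one}\to0$ as the second largest capacity tends to infinity, uniformly over equilibria and the other capacities.
\end{lemma}

With two prices and a fixed number of firms, no amount of capacity suffices.

\begin{theorem}\label{floor}
In any equilibrium of the long-run two-price game, whether or not negative bids are allowed,
\[
\pi_i\geq\frac{R}{4(N-1)}\left(\frac{S_i}{\bar S}M-\varepsilon(\bar S)\right),\qquad i=1,\dots,N.
\]
Hence $\liminf\rho\geq R/(4(N-1))$ as $\bar S\to\infty$ with $N$ fixed. For Laplace imbalances, $\rho\geq R/(4(N-1))$ for all capacities.
\end{theorem}

We do not prove that an equilibrium exists for arbitrary capacities. The bound does not rely on equilibrium play, however. The proof gives a strategy that secures it, to any accuracy, against all rivals who avoid the loss-making bids $c_j+d_j<0$.

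For identical firms and Laplace imbalances we can exhibit an equilibrium. It shows that, when negative bids are allowed, the constant in Theorem~\ref{floor} cannot be improved by more than a factor of four.

\begin{theorem}\label{laplace}
Consider the long-run game with Laplace imbalances and $N\geq2$ firms of capacity $S$. Let
\[
s=\frac{S}{2\beta},\qquad v=\frac{s}{1+s},\qquad\rho=\frac{R}{1+(N-1)v}.
\]
It is an equilibrium for each firm to draw $c_i$ uniformly from $[2\rho-R,R]$ and set $d_i=2\rho-c_i$, and its mean price is $\rho$. The symmetric equilibrium of the single-price game has mean price
\[
\rho^{\one}=\frac{R}{1+(N-1)s}.
\]
\end{theorem}

For $N=2$, these two prices satisfy (\ref{law}). The bids are nonnegative exactly when $(N-1)v\leq1$, which always holds for $N=2$. We do not claim that this equilibrium is unique.

\section{Analysis of electricity markets}\label{analysis}
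\subsection{Market horizon}
With one price, a longer horizon rewards the cheaper firm with more cycles, and the experiments in \cite{tmcp} indicate that this usually lowers prices. With two prices, a longer horizon also gives the firms time to corner energy and headroom. For large storages, the second effect sets in at a sharp threshold.

\begin{corollary}\label{horizon}
Consider two identical, lossless, initially half-charged storages. Let the imbalances be i.i.d.\ and symmetric about zero, with full support and finite variance, and let $\beta=\E|B^t|$. Suppose that $S\to\infty$ and $\beta T/S\to\tau\in(0,\infty]$. Then $\rho^{\one}\to0$, and:
\begin{enumerate}
\item if $\tau\leq1$, then $\rho\to0$;
\item if $1<\tau<\infty$, then $\liminf\rho\geq\frac R2(1-1/\tau)$;
\item if $\tau=\infty$, then $\rho\to R/2$.
\end{enumerate}
\end{corollary}

The threshold $T=S/\beta$ is short. A storage that serves both directions follows a random walk and needs on the order of $S^2$ periods to reach a limit. Opposite merit orders move energy steadily from one firm to the other, so both reach their limits after about $S/\beta$ periods, while the fleet as a whole is still about half full. An operator who monitors only the aggregate state of charge would see no scarcity.

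\subsection{One price versus two}
Table~\ref{tab} evaluates Theorem~\ref{laplace}. Splitting the price amounts to replacing $s$ by $s/(1+s)$, which is less than one. With two prices, storages of any size therefore compete less than single-price storages that can hold only two average imbalances.

\begin{table}[htb]
\centering
\caption{Mean prices in Theorem~\ref{laplace}, as fractions of $R$.}\label{tab}
\begin{tabular}{c|cc|cc|cc}
\hline
&\multicolumn{2}{c|}{$N=2$}&\multicolumn{2}{c|}{$N=5$}&\multicolumn{2}{c}{$N=10$}\\
$S/\beta$&One&Two&One&Two&One&Two\\
\hline
2&0.500&0.667&0.200&0.333&0.100&0.182\\
20&0.091&0.524&0.024&0.216&0.011&0.109\\
200&0.010&0.502&0.002&0.202&0.001&0.101\\
$\infty$&0&0.500&0&0.200&0&0.100\\
\hline
\end{tabular}
\end{table}

The higher prices come from having two merit orders. Suppose that the operator accepts two prices but ranks the firms in both directions by $c_i+d_i$. In the setting of Section~\ref{many}, payoffs then depend only on the averages $(c_i+d_i)/2$, and negative averages are never optimal. The game reduces to the single-price game, and Lemma~\ref{single} applies. The operator gains by sometimes passing over the cheapest offer for the current imbalance.

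\section{Conclusion and future work}
We have analyzed storage competition when charging and discharging have separate prices and merit orders. The results suggest the following for market design.
\begin{itemize}
\item In any nondegenerate market with two identical storages, splitting the price raises payments without changing the service delivered.
\item In the long-run lossless model, capacity alone makes a single-price market competitive. A two-price market also needs many firms.
\item In the same model, ranking storages by the sum of their prices removes the difference. For the large duopoly of Corollary~\ref{horizon}, so does a horizon shorter than $S/\beta$.
\end{itemize}
Existence and the exact form of equilibria with unequal capacities remain open, as does uniqueness with three or more firms. We have also held capacities fixed and dispatched myopically. It would be useful to add the capacity stage of \cite{tmcp}, and to determine how power limits, which slow the transfer of energy between firms, affect the threshold horizon.

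\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{pool}]
In each period, the group takes the smaller of the amount that reaches it and its total headroom or total energy. The latter two depend only on its total capacity and total state of charge, and the total state of charge leaks at the common rate. The claim follows by induction on $t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{affine}]
When one firm has priorities $(g,h)$, its identical rival has $(1-g,1-h)$. By Lemma~\ref{pool}, $C(1,1)+C(0,0)=C(1,0)+C(0,1)$, and likewise for $D$. This gives the form (\ref{CD}).

Fix a realization of $B$. In period $t$, let $y$ be the firm's energy after leakage and $z$ the total energy after leakage, which does not depend on $(g,h)$. According to whether it is first or second, the firm charges
\[
\min\{B^t,S-y\}\quad\text{or}\quad\min\{B^t,2S-z\}-\min\{B^t,S-z+y\}
\]
if $B^t\geq0$, and discharges
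\[
\min\{|B^t|,y\}\quad\text{or}\quad\min\{|B^t|,z\}-\min\{|B^t|,z-y\}
\]
if $B^t<0$. In each line the first amount is at least the second. All four are $1$-Lipschitz in $y$; the charges are nonincreasing in $y$ and the discharges are nondecreasing. The next state of charge is thus nondecreasing in $y$ and $g$ and nonincreasing in $h$. By induction, every $S_i^t$ is nondecreasing in $g$ and nonincreasing in $h$.

Raising $g$ with $h$ fixed therefore weakly raises the discharge in every period, so $k_-\geq0$. It also weakly raises
\begin{equation}
\sum_{t=0}^TX_i^t=S_i^{T+1}-S^0+(1-\alpha)\sum_{t=0}^TS_i^t,\label{balance}
\end{equation}
whose expectation is $C-D$. Hence $a_+\geq k_-$. Raising $h$ gives $a_-\geq k_+\geq0$ in the same way.

Under the additional assumptions, the events $B^0>2S$ and $B^0<-2S$ show that $b_\pm>0$. On the event $0<B^0<S-\alpha S^0$, $B^1<-2S$, charging priority raises the discharge in period $1$ by $\alpha B^0$, so $k_->0$. The event $-\alpha S^0<B^0<0$, $B^1>2S$ likewise gives $k_+>0$.
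\end{proof}

\begin{proof}[Proof of Lemma~\ref{ode}]
Write $\hat C(x)=C(x,1-x)$ and $\hat D(x)=D(x,1-x)$, both of which are positive. The solutions of the two differential equations form a two-dimensional space, and each satisfies
\begin{equation}
(c\hat C)'=-(k_+c+k_-d)=-(d\hat D)'.\label{first}
\end{equation}
Hence $\pi=c\hat C+d\hat D$ is constant.

Suppose that $\pi>0$. At a zero of $c$ we have $d>0$ and so $c'<0$. Thus $c(0)\leq0$ implies $c(1)<0$, and then $d(1)>0$. It follows that $\max\{c(0),d(1)\}>0$. Changing signs, $\pi<0$ implies $\min\{c(0),d(1)\}<0$. If $\pi=0$ and the solution is nonzero, then $c$ and $d$ never vanish and have opposite signs, so $c(0)d(1)<0$. The linear map from solutions to $(c(0),d(1))$ is therefore injective. Consequently (\ref{bvp}) has a unique solution, and it has $\pi>0$.

We claim that $U$, $V$, and $c+d$ are positive along this solution. This is clear where $c,d\geq0$. Suppose that $d(x_0)<0$, and let $x_1$ be the first zero of $d$ after $x_0$. On $[x_0,x_1]$ we have $c>0\geq d$, so Lemma~\ref{affine} gives
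\[
U/k_-\geq c+d\geq V/k_+.
\]
Therefore
\[
V'=-\frac{k_+U}{\hat C}+\frac{a_-V}{\hat D}\leq\left(\frac{a_-}{\hat D}-\frac{k_-}{\hat C}\right)V.
\]
Since $V>0$ at $x_1$, Gronwall's inequality forces $V>0$ at $x_0$, and then $c+d>0$ and $U>0$ there too. The case $c(x_0)<0$ follows by exchanging $c$ with $d$, $+$ with $-$, and $x$ with $1-x$.

Thus $c'<0<d'$, which gives $c,d\leq R$. Since $c+d>0$, both exceed $-R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $G_j(c)=\Pr(c_j>c)+\frac12\Pr(c_j=c)$, and define $H_j(d)$ likewise from $d_j$. Because $C$ and $D$ are affine, firm $i$'s payoff from the bid $(c,d)$ against its rival $j$ is
\begin{align*}
\Pi_i(c,d)&=c\,C(G_j(c),H_j(d))+d\,D(G_j(c),H_j(d))\\
&=b_+c+b_-d+G_j(c)U(c,d)+H_j(d)V(c,d).
\end{align*}

\textit{Existence.} If $j$ plays the stated strategy, then $G_j(c(x))=x$ and $H_j(d(y))=1-y$. A price below the rival's range can be raised to the bottom of that range without loss of priority, so it suffices to consider $P(x,y)=\Pi_i(c(x),d(y))$. By (\ref{bvp}),
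\begin{align*}
\frac{\partial P}{\partial x}&=c'(x)C(x,1-y)+U(c(x),d(y))\\
&=k_+c'(x)(x-y)+k_-\big(d(y)-d(x)\big),
\end{align*}
which has the sign of $y-x$. Hence $P(x,y)<P(y,y)=\pi^*$ for $x\neq y$. The strategies form an equilibrium, and $\pi^{\one}=P(0,1)<\pi^*$.

\textit{Uniqueness.} Take any equilibrium, with profits $\pi_1$ and $\pi_2$. Call a bid optimal for $i$ if $\Pi_i=\pi_i$; almost all of $i$'s bids are optimal. We will repeatedly use the identity
\begin{equation}
\begin{split}
\Pi_i(\tilde c,d)-\Pi_i(c,d)={}&(\tilde c-c)\,C(G_j(\tilde c),H_j(d))\\
&+\big(G_j(\tilde c)-G_j(c)\big)U(c,d).
\end{split}\label{move}
\end{equation}
Every statement below about charging prices has a mirror image for discharging prices, with the same proof.

\textit{Step 1: at optimal bids, $c,d>-R$ and $U,V$ are bounded below by a positive constant.} Taking $\tilde c=R$ in (\ref{move}) shows that $U\geq(R-c)b_+$ if $c<R$. Similarly, $V\geq(R-d)b_-$ if $d<R$. If $d<0$, it follows that $k_+(c+d)\geq V\geq Rb_-$, and so $d>-R$. If $c<R/2$, then $U\geq Rb_+/2$. If $c\geq R/2$, then $U\geq k_-(c+d)\geq k_-\min\{R/2,Rb_-/k_+\}$.

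\textit{Step 2: the marginal distributions.} Step~1 and (\ref{move}) imply the following for small $\epsilon>0$.
\begin{enumerate}
\item[(a)] If $c_j$ has an atom at $p$, then no optimal bid of $i$ has $c\in[p,p+\epsilon)$. Indeed, $p>-R$, and moving to $p-\epsilon$ raises $G_j$ by at least half the atom at a cost of order $\epsilon$.
\item[(b)] If $c_j$ has no mass on $[p,q)$, where $p<q\leq R$, then no optimal bid of $i$ has $c\in(p-\epsilon,q)$. A price in $[p,q)$ can be raised with no change in $G_j$. Raising a price in $(p-\epsilon,p)$ to $(p+q)/2$ gains at least $b_+(q-p)/2$, while the fall in $G_j$ vanishes with $\epsilon$.
\end{enumerate}
By (a), the firms have no common atom. If $c_j$ had an atom at $p<R$, then $c_i$ would have no mass on $[p,p+\epsilon)$, and by (b) no bid with $c=p$ would be optimal for $j$. So atoms occur only at $R$. By (b), if $p<R$ is in the support of $c_i$, then $c_j$ has mass on every interval $[p,q)$. Then $p$ is in the support of $c_j$, so $c_i$ has mass on every such interval as well. Both supports therefore equal one interval $[\underline c,R]$, with $\underline c<R$. Likewise, both discharging prices have support $[\underline d,R]$.

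Now redefine $G_j(R)=\Pr(c_j=R)$ and $H_j(R)=\Pr(d_j=R)$. This makes $G_j$, $H_j$, and $\Pi_i$ continuous, so $\Pi_i\leq\pi_i$ still holds everywhere. As there are no common atoms, $\Pi_i$ is unchanged at almost all of $i$'s bids. Thus $\Pi_i=\pi_i$ on the whole support of $i$'s strategy, and the lower bounds on $U$ and $V$ hold there. The functions $G_j$ and $H_j$ are strictly decreasing on $[\underline c,R]$ and $[\underline d,R]$.

\textit{Step 3: each firm bids on a decreasing curve.} Suppose that $i$'s support contains $(c,d)$ and $(\tilde c,\tilde d)$ with $c<\tilde c$ and $d<\tilde d$. Then
\begin{multline*}
\Pi_i(c,\tilde d)+\Pi_i(\tilde c,d)-2\pi_i=k_+(\tilde c-c)\big(H_j(d)-H_j(\tilde d)\big)\\
+k_-(\tilde d-d)\big(G_j(c)-G_j(\tilde c)\big)>0,
\end{multline*}
a contradiction. Hence $i$'s two prices are countermonotone: the upper $x$-quantile of $c_i$ is paired with the lower $x$-quantile of $d_i$. The quantile functions are continuous by Step~2, so the support is a curve from $(R,\underline d)$ to $(\underline c,R)$. For $c\in[\underline c,R]$, let $\phi_i(c)$ be the lower $G_i(c)$-quantile of $d_i$. Then $\phi_i$ is continuous, $(c,\phi_i(c))$ lies in the support, and
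\begin{equation}
H_i(\phi_i(c))=\max\{1-G_i(c),H_i(R)\}.\label{pair}
\end{equation}
Evaluating both payoffs at the common endpoints gives
\begin{equation}
\begin{split}
\pi_1-\pi_2&=\big(G_2(R)-G_1(R)\big)U(R,\underline d)\\
&=\big(H_2(R)-H_1(R)\big)V(\underline c,R).
\end{split}\label{ends}
\end{equation}
Label the firms so that $\pi_1\geq\pi_2$. Since there are no common atoms, $G_1(R)=H_1(R)=0$.

\textit{Step 4: first-order conditions.} Apply (\ref{move}) at $(c,\phi_i(c))$ with the deviation $\tilde c$, and at $(\tilde c,\phi_i(\tilde c))$ with the deviation $c$. Neither deviation is profitable, which bounds the difference quotient of $G_j$ from both sides. Letting $\tilde c\to c$ gives
\begin{equation}
-G_j'(c)=\frac{C\big(G_j(c),H_j(\phi_i(c))\big)}{U(c,\phi_i(c))},\qquad c\in[\underline c,R].\label{foc}
\end{equation}
The mirror formula shows that $-H_j'$ lies between two positive constants on $[\underline d,R]$.

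\textit{Step 5: the strategies coincide.} Let $\Delta=G_2-G_1$, so that $\Delta(\underline c)=0$. Fix $c$ with $\Delta(c)>0$ and suppress this argument. We write $K$ for constants that do not depend on $c$.

We first show that $\phi_1-\phi_2\leq K\Delta$. We may assume that $\phi_1>\phi_2$. Then $\phi_2<R$, so (\ref{pair}) gives $H_2(\phi_2)=1-G_2<1-G_1=H_1(\phi_1)$. At the bid $(c,\phi_1)$ we have $\Pi_1=\pi_1\geq\pi_2\geq\Pi_2$, that is,
\[
U\Delta+V\big(H_2(\phi_1)-H_1(\phi_1)\big)\geq0.
\]
Hence $H_2(\phi_2)-H_2(\phi_1)\leq U\Delta/V$, and the lower bound on $-H_2'$ gives the claim.

Since each $H_i$ is nonincreasing and Lipschitz, the claim and (\ref{pair}) yield
\begin{gather*}
H_1(\phi_2)\leq1-G_1+K\Delta,\qquad H_2(\phi_1)\geq1-G_2-K\Delta,\\
U(c,\phi_1)\leq U(c,\phi_2)+K\Delta.
\end{gather*}
Substituting into (\ref{foc}), whose numerator and denominator lie between positive constants, we obtain
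\[
\Delta'=\frac{C(G_1,H_1(\phi_2))}{U(c,\phi_2)}-\frac{C(G_2,H_2(\phi_1))}{U(c,\phi_1)}\leq K\Delta
\]
wherever $\Delta>0$. Gronwall's inequality gives $\Delta\leq0$ on $[\underline c,R]$. In particular $G_2(R)=0$, so (\ref{ends}) gives $\pi_1=\pi_2$ and $H_2(R)=0$. We may now exchange the firms to get $G_1=G_2$, and the mirror argument gives $H_1=H_2$.

The firms thus use the same curve, and neither price has an atom. Parametrizing the curve by $x=G_1(c)=1-H_1(d)$ turns (\ref{foc}) and its mirror image into (\ref{bvp}), whose solution is unique by Lemma~\ref{ode}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sym}]
By (\ref{balance}), $0\leq a-k=C(1,0)-D(1,0)\leq S/2$, so $0\leq\theta\leq S/M$. Put $Q=M/2$ and
\[
\lambda=b+k=\frac{Q(1-\theta)}2,\qquad\nu=b+a=\frac{Q(1+\theta)}2.
\]
Uniqueness in Lemma~\ref{ode} gives $d(x)=c(1-x)$. Let $\ell=c(1)=d(0)$ be the lowest bid, and let $\Sigma=c+d$. Evaluating $\pi^*$ at $x=0$ and $x=1/2$, and integrating (\ref{first}), we find
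\[
\pi^*=R\lambda+\ell\nu=\frac Q2\Sigma(1/2),\qquad R\lambda-\ell\nu=k\int_0^1\Sigma(x)\,\mathrm{d}x.
\]
For $x\leq1/2$ we have $c\geq d$, hence $U\geq V>0$, and also $\hat C\leq\hat D$. Thus $\Sigma'\leq0$ on $[0,1/2]$. Since $\Sigma(x)=\Sigma(1-x)$, it follows that $\Sigma(1/2)\leq\Sigma\leq R+\ell$ everywhere, and so
\[
\frac{2k\pi^*}{Q}\leq R\lambda-\ell\nu\leq k(R+\ell).
\]
The right inequality gives $\ell\geq Rb/(Q-b)=Rr/(2-r)>0$. Substituting into $\rho=(R\lambda+\ell\nu)/Q$ proves the lower bound in (\ref{bounds}). Because $R\lambda-\ell\nu=2R\lambda-\pi^*$, the left inequality gives
\begin{equation}
\rho\leq\frac{2R\lambda}{Q+2k}.\label{upper}
\end{equation}
This is the upper bound in (\ref{bounds}), since $Q+2k=Q(2-r-\theta)$. The last claim follows from $0\leq r\leq1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{loss}]
Consider one lossless storage of capacity $y$. Let $z$ and $z'$ be its state of charge minus $y/2$ before and after an imbalance $B$, and let $e=z+B-z'$ be the overflow. If $e\neq0$, then $z'=\pm y/2$ with the sign of $e$. Hence
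\begin{equation}
(z+B)^2=z'^2+y|e|+e^2.\label{square}
\end{equation}
In stationarity this gives $\sigma^2=yW(y)+\E e^2$, so $W(y)\leq\sigma^2/y$. Since $|e|\leq|B|$,
\[
\E e^2\leq\sqrt y\,W(y)+\E\big[B^2;|B|>\sqrt y\big]\to0.
\]
For Laplace imbalances, $\sigma^2=2\beta^2$, and a nonzero overflow has an exponential magnitude with mean $\beta$. Thus $\E e^2=2\beta W(y)$, which gives both formulas.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{share}]
Let $I_+$ be the set of firms ahead of $i$ in the charging order, and $I_-$ the set ahead of it in the discharging order. These are disjoint because $i$ is not undercut, and the remaining rivals form $J$. Consider two properties:
\begin{itemize}
\item if $i$ holds any energy, every firm in $I_+$ is full;
\item if any firm in $I_-$ holds energy, $i$ is full.
\end{itemize}
Both hold when all storages are empty. Both are preserved by dispatch, because $I_+$, $i$, $I_-$ are filled in this order and drained in the reverse order. They therefore hold almost surely in stationarity.

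Let $z$ be the total energy of $I_+\cup\{i\}\cup I_-$ minus the total capacity of $I_+$. By the two properties, $i$'s state of charge is $[z]_0^{S_i}$. An imbalance $B$ changes $z$ to $z'=z+B-e$, where $e$ is the part allocated to $J$ and the generators. If $e>0$, then $i$ ends the period full and $z'\geq S_i$. If $e<0$, then $i$ ends it empty and $z'\leq0$. Consequently,
\[
m_i=\E\big|[z+B]_0^{S_i}-[z]_0^{S_i}\big|,\qquad\E|e|=W(\bar S)+\sum_{j\in J}m_j.
\]
For $0\leq w<S_i/2$, let $\psi$ be a function with derivative $\psi'(z)=[z]_w^{S_i-w}-S_i/2$. Then $\psi(z+B)=\psi(z')+(S_i/2-w)|e|$. In stationarity $z'$ has the law of $z$, and $B$ has mean zero and is independent of $z$. Hence
\begin{equation}
\left(\frac{S_i}2-w\right)\E|e|=\E\int_0^B\big(\psi'(z+y)-\psi'(z)\big)\,\mathrm{d}y.\label{key}
\end{equation}

For Laplace imbalances, take $w=0$. By Fubini's theorem, the right side is
\[
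\E\int_{-\infty}^\infty\big|[z+y]_0^{S_i}-[z]_0^{S_i}\big|\,\frac12e^{-|y|/\beta}\,\mathrm{d}y=\beta m_i.
\]
This proves (\ref{exact}), and Lemma~\ref{loss} then gives $m_i\geq MS_i/\bar S$.

In general, let $u=\sqrt{\bar S}$ and $P=\Pr(u\leq z\leq S_i-u)$. If $S_i>4u$, take $w=2u$. The integral in (\ref{key}) is at most $B^2/2$, and it vanishes when $|B|\leq u$ and $z\notin[u,S_i-u]$. Therefore
\[
(S_i-4u)W(\bar S)\leq\sigma^2P+\E\big[B^2;|B|>u\big],
\]
and this is trivially true if $S_i\leq4u$. By Lemma~\ref{loss}, $P\geq S_i/\bar S-o(1)$. Finally,
\[
m_i\geq P\,\E\big[|B|;|B|\leq u\big]\geq\beta S_i/\bar S-o(1).
\]
The error terms depend only on $\bar S$ and the imbalance distribution, and $M\leq\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{single}]
By Lemma~\ref{pool}, a firm behind a total capacity $y$ has mileage $W(y)-W(y+S_i)$. In particular, $W$ is nonincreasing. Let $S_1\geq S_2$ be the two largest capacities and put $w=W(S_2)$. For $i\in\{1,2\}$, let $Y_i(p)$ be the capacity of $i$'s rivals that is bid strictly below $p$. Bidding just below $p$ shows that
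\begin{equation}
\pi_i\geq p\big(\E W(Y_i(p))-w\big),\qquad0\leq p\leq R.\label{under}
\end{equation}

We claim that $\pi_i\leq3Rw$ for some $i\in\{1,2\}$. Let $u$ be the highest point in the supports of these two firms. Whichever of them is behind the other has mileage at most $w$. If they do not both have an atom at $u$, then one has optimal bids at which it is behind the other with probability arbitrarily close to one, and it earns at most $Rw$. If both have an atom, then $u$ is optimal for firm $1$, and whatever the other bids, firm $2$ precedes it with probability at least $1/2$. Hence $\pi_1\leq uw+\frac u2\E W(Y_1(u))$, and (\ref{under}) gives $\pi_1\leq3uw$.

Let $Y(p)\geq Y_i(p)$ be the total capacity bid strictly below $p$. The claim and (\ref{under}) give $\E W(Y(p))\leq\min\{\beta,4Rw/p\}$. The storages that bid $p$ or more have total mileage at most $W(Y(p))$, so
\[
\sum_j\pi_j\leq\int_0^R\min\{\beta,4Rw/p\}\,\mathrm{d}p.
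\]
This tends to zero because $w\leq\sigma^2/S_2$, while $M\geq\beta-w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{floor}]
Let $\underline m_i$ be the least mileage of firm $i$ over all pairs of orders in which it is not undercut. By Lemma~\ref{share}, it suffices to show that $\pi_i\geq R\underline m_i/(4(N-1))$.

Suppose that negative bids are allowed. Mileage is always positive, so a bid with $c_j+d_j<0$ loses money and is almost surely not used in equilibrium. Fix $0<\delta<R/(N-1)$ and choose $2(N-1)$ disjoint closed intervals of length $\delta$ in $[-R,R]$. Let firm $i$ pick one uniformly at random and bid the pair $(c,d)$ for which it equals $[-d,c]$. Then $c+d=\delta$. A rival $j$ can be ahead in both orders only if
\[
-d\leq-d_j\leq c_j\leq c,
\]
which places $c_j$ in the chosen interval. At most $N-1$ of the intervals contain a rival's charging price. Firm $i$ thus avoids being undercut with probability at least $1/2$, and earns at least $\delta\underline m_i/4$. Now let $\delta\to R/(N-1)$.

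If negative bids are forbidden, the bid $(0,R)$ is first in the charging order with probability at least $1/N$, and is then not undercut. It earns at least $R\underline m_i/(2N)\geq R\underline m_i/(4(N-1))$.

The statements about $\rho$ follow by summing over $i$, since $M\to\beta$ as $\bar S\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{laplace}]
Write $W=W(NS)$, so that $M=NsW$. Let firm $i$ bid $(c,d)$ against the stated strategies, and put $p=(c+d)/2$. We may assume that $c,d\geq2\rho-R$, since a lower price can be raised without loss of priority. Both $c$ and $2\rho-d$ then lie in $[2\rho-R,R]$.

Let $F$ be the set of rivals whose charging prices lie between $c$ and $2\rho-d$. Its size $n$ is binomial with $N-1$ trials and mean
\[
\E n=(N-1)\frac{|p-\rho|}{R-\rho}=\frac{|p-\rho|}{v\rho}.
\]
Almost surely, every rival outside $F$ is ahead of the whole group $F\cup\{i\}$ in one order and behind it in the other. By Lemma~\ref{pool} and (\ref{exact}) with $J$ empty, the group's mileage is
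\[
m_i+m_F=(n+1)sW,
\]
where $m_F$ is the total mileage of $F$.

Suppose that $p\leq\rho$. Then $i$ is ahead of $F$ in both orders, and (\ref{exact}) gives $m_i=s(W+m_F)$. Hence $m_i=sW(1+vn)$. The expected payoff is $p\,sW(2-p/\rho)$, which is at most $\rho sW$, with equality at $p=\rho$.

Suppose that $p>\rho$. Then $F$ is ahead of $i$ in both orders. Pooling $F$ and applying (\ref{exact}) gives $m_F=ns(W+m_i)$, so $m_i=sWf(n)$ with $f(n)=1/(1+sn)$. Let $n'$ be binomial with the same success probability and $N-2$ trials. Since $f$ is decreasing and $f(n+1)\geq f(n)/(1+s)$,
\begin{align*}
1-\E f(n)=s\,\E[nf(n)]&=s\,\E n\;\E f(n'+1)\\
&\geq s\,\E n\;\E f(n+1)\geq v\,\E n\;\E f(n).
\end{align*}
Thus $\E f(n)\leq1/(1+v\E n)=\rho/p$, and the expected payoff is again at most $\rho sW$. The strategies therefore form an equilibrium, in which all mileage is paid $\rho$ on average.

In the single-price game, Lemma~\ref{loss} shows that a firm's mileage $\mu(n)=W(nS)-W((n+1)S)$ is positive and strictly decreasing in the number $n$ of rivals ahead of it. As in \cite{varian}, the symmetric equilibrium then has no atoms and its highest bid is $R$. Its distribution function $\Upsilon$ is determined by $p\,\E\mu(n)=R\mu(N-1)$, where $n$ is binomial with $N-1$ trials and success probability $\Upsilon(p)$. Each firm earns $R\mu(N-1)=RsW/(1+(N-1)s)$, which gives $\rho^{\one}$.
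\end{proof}

\begin{proof}[Proof of Corollary~\ref{horizon}]
The market is symmetric, and it is nondegenerate by Lemma~\ref{affine}. Summing (\ref{square}) over $t$ shows that an initially half-charged storage of capacity $y$ has expected total overflow at most $(T+1)\sigma^2/y$. Taking $y=S$ gives $2b\leq(T+1)\sigma^2/S$, and taking $y=2S$ gives $M/T\to\beta$. Hence $r\to0$ and $S/M\to1/\tau$. The second and third claims now follow from Theorem~\ref{sym}.

A firm that is second in the discharging order delivers nothing until its rival has delivered at least $S/2$. Therefore
\[
\lambda=D(1,0)\leq\E\max\Big\{\sum_{t=0}^T\max\{-B^t,0\}-\frac S2,\;0\Big\}.
\]
The sum divided by $S$ converges in $L^1$ to $\tau/2$. If $\tau\leq1$, it follows that $\lambda/S\to0$, and (\ref{upper}) gives $\rho\leq4R\lambda/M\to0$.
\end{proof}

\end{document}
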